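# Bayesian Graph Selection with Weak Edges Needs Exponentially Many Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparse estimator of a precision matrix should report no false edges and find every strong one, whatever it does with edges too weak to detect. Thresholding achieves this for edges down to size $\sqrt{\log p/n}$. We prove that no prior and no penalty comes close. For every posterior mode, most probable graph, posterior draw or information criterion, there is a sparse, well-conditioned Gaussian model on $(\log n)^{1+o(1)}$ variables in which, with probability tending to one, the selected graph contains a false edge or misses an edge of size $(\log n)^{-1-o(1)}$. In dimension $p$ such procedures therefore need $\exp(p^{1-o(1)})$ samples, and an explicit penalty shows that this exponent is sharp. When the degree is bounded and the strong edges have constant size, they still need $p^{1-\varepsilon}$ samples. The exponential lower bound also holds for variable selection in linear regression.

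*Keywords:* Bayesian regularization, Gaussian graphical model, model selection, sparsistency, minimax lower bound

## 1 Introduction

The zeros of a Gaussian precision matrix encode conditional independence, so the support of a sparse estimate is read as a list of direct dependencies. In a real network some dependencies are too weak to be detected, and exact recovery is out of reach. One can still ask that every reported edge be real and that every strong edge be reported. This paper asks whether a likelihood combined with a prior or a penalty can meet that requirement.

The *regression based approach* can meet it. It estimates the matrix a few columns at a time (Meinshausen and Bühlmann, 2006; Cai et al., 2011). Ren et al. (2015) obtain the optimal entrywise error in this way, assuming only sparsity and bounded eigenvalues. Thresholding their estimator removes the false edges and keeps the strong ones.

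The *likelihood based approach* produces zeros through a penalty (Yuan and Lin, 2007; Friedman et al., 2008). The graphical Lasso avoids false edges under an irrepresentable condition (Ravikumar et al., 2011), and it can fail otherwise (Meinshausen, 2008). Non-convex penalties and information criteria dispense with that condition. Their selection guarantees instead assume that all nonzero entries are large (Lam and Fan, 2009; Foygel and Drton, 2010; Loh and Wainwright, 2017).

Bayesian methods offer still more freedom, since the prior can be arbitrary (Carvalho and Scott, 2009; Banerjee and Ghosal, 2015). Gan, Narisetty and Liang (2019) use the posterior mode under the spike-and-slab Lasso prior of Ročková and George (2018). They aim for a sparse estimator with optimal entrywise error that needs neither irrepresentability nor a minimal signal condition. In the white noise model, spike-and-slab priors do keep the large coefficients and discard the null ones (Hoffmann et al., 2015). It is natural to expect that some prior does the same for graphs.

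We show that none does. Our contributions are as follows.

- We prove a lower bound that holds for all priors and all penalties, without convexity, separability or smoothness assumptions. To find the strong edges without reporting false ones, these procedures need $\exp(p^{1-o(1)})$ samples. Tuning over a grid does not help.
- We give a penalty that succeeds with $\exp(p^{1+o(1)})$ samples on the same class. This determines the exponent for the best possible prior.
- For bounded degree and strong edges of constant size, we show that $p^{1-\varepsilon}$ samples are necessary. Thresholding needs only $O(\log p)$.
- We prove the exponential lower bound for linear regression with a well-conditioned design and $p\le n$.

Section 2 isolates the one property of Bayesian procedures that we use. Section 3 states the results and compares them with earlier work. Section 4 describes the hard models, and Section 5 concludes. The remaining proofs are in the Appendices.

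### Notation

For a matrix $A$, we write $\|A\|_\infty$, $\|A\|_2$, $\|A\|_F$ and $\|A\|_*$ for its entrywise maximum, spectral, Frobenius and nuclear norms. For vectors, $\|\cdot\|$ is the Euclidean norm.

A graph is a set of unordered pairs of distinct indices. For $\Theta=[\theta_{ij}]$ and $\tau>0$, let
$$G(\Theta)=\{\{i,j\}:i\ne j,\ \theta_{ij}\ne0\},\qquad G_\tau(\Theta)=\{\{i,j\}:i\ne j,\ |\theta_{ij}|\ge\tau\}.$$
We write $A_G$ for the diagonal of $A$ together with the entries indexed by $G$. The true precision and covariance matrices are $\Theta^0$ and $\Sigma^0$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line. We assume $n\ge3$.

## 2 Bayesian Regularization and Graph Scores

We observe $Y_1,\dots,Y_n\overset{iid}{\sim}N(0,\Sigma^0)$ in $\mathbb R^p$. With $S=n^{-1}\sum_iY_iY_i^T$, the log-likelihood is
$$\ell(\Theta)=\frac n2\big(\log\det\Theta-\operatorname{tr}(S\Theta)\big).$$
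All functions of the data are assumed measurable. Ties between graphs are broken by a fixed ordering of the graphs.

### 2.1 Bayesian Formulation

Let $\pi$ be any prior on positive definite matrices. It may be hierarchical, and it may depend on $n$, $p$ and the class known to contain $\Theta^0$. It induces a posterior distribution for $G(\Theta)$. One can report the most probable graph, or examine the posterior itself through a draw from it.

### 2.2 The Penalized Likelihood Perspective

A maximum a posteriori (MAP) estimator $\tilde\Theta$ is a global maximizer of $\ell(\Theta)-\operatorname{pen}(\Theta)$. We allow any penalty with values in $(-\infty,\infty]$ for which a maximizer exists. This includes the graphical Lasso, SCAD, the spike-and-slab Lasso with a spectral norm constraint, and BIC or extended BIC over any fixed family of graphs.

### 2.3 Score-Based Selection

We call a graph estimator $\hat G$ a *score-based selector* if
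$$\hat G=\arg\max_G\ \psi_G(S_G)$$
for some functions $\psi_G$ with values in $[-\infty,\infty]$. These functions may depend on auxiliary randomness that is independent of the data. The only restriction is that the score of $G$ depends on the data through $S_G$ alone.

**Theorem 1.** *For every prior and every penalty, the following are score-based selectors: the graph of the MAP estimator, the most probable graph, and the graph of a posterior draw.*

*Proof.* If $G(\Theta)=G$, then $\ell(\Theta)$ depends on the data only through $S_G$. For the MAP estimator, let $\psi_G$ be the maximum of $\ell-\operatorname{pen}$ over $\{\Theta:G(\Theta)=G\}$, or $-\infty$ if no maximum is attained. For the most probable graph, let
$$\psi_G=\log\int_{G(\Theta)=G}e^{\ell(\Theta)}\,d\pi(\Theta).$$
If independent standard Gumbel variables are added to these last scores, the maximizer equals $G$ with probability proportional to $e^{\psi_G}$. It is then a posterior draw. ∎

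## 3 Theoretical Results

### 3.1 Conditions

Let $\mathcal U(p,d)$ be the class of $p\times p$ precision matrices that satisfy the following conditions.

- **(A1)** All eigenvalues lie in $[1/5,5]$.
- **(A2)** Each row has at most $d$ nonzero entries.

We call a graph $G$ *$\tau$-correct* if
$$G_\tau(\Theta^0)\subseteq G\subseteq G(\Theta^0).$$
Edges smaller than $\tau$ may be kept or dropped freely. In particular, the graph of $\tilde\Theta$ is $\tau$-correct whenever it has no false edges and $\|\tilde\Theta-\Theta^0\|_\infty<\tau$.

This goal is statistically easy. By Theorem 3 of Ren et al. (2015), if $d\le cn/\log p$, there is an estimator whose entrywise error is at most
$$C\max\Big\{\sqrt{\frac{\log p}n},\ \frac{d\log p}n\Big\}\tag{1}$$
with probability tending to one as $p\to\infty$, uniformly over $\mathcal U(p,d)$. Thresholding it at $\tau/2$ gives a $\tau$-correct graph once $\tau$ exceeds twice (1).

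### 3.2 Main Results

Our main theorem shows that score-based selectors fail at far larger values of $\tau$.

**Theorem 2** (Exponential lower bound). *Suppose that $d\ge C$, $p\ge d\log n$ and $n\ge Cd\log n$. Let*
$$\tau=\frac1{d^{3/2}\log n}.$$
*For any score-based selectors $\hat G_1,\dots,\hat G_J$, there is a $\Theta^0\in\mathcal U(p,d)$ such that*
$$\mathbb P\big(\text{at least one of }\hat G_1,\dots,\hat G_J\text{ is }\tau\text{-correct}\big)\le CJ(\log n)\exp(-cd^{1/5}).\tag{2}$$
*The matrix $\Theta^0$ equals the identity outside a diagonal block of size at most $d\log n$.*

For $J=1$ and $d=\lceil(\log\log n)^6\rceil$, the bound tends to zero. So $(\log n)^{1+o(1)}$ variables suffice to defeat every prior. A MAP estimator that avoids false edges must then have worst-case entrywise error at least $(\log n)^{-1-o(1)}$. By Theorem 1, the expected posterior probability of the whole set of $\tau$-correct graphs also tends to zero at some $\Theta^0$.

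The parameter $J$ covers tuning. Any choice among $J$ priors obeys (2), whether it is made by BIC, by cross-validation or by an oracle. For $d=\lceil\log^6n\rceil$, the grid can have any size polynomial in $n$.

The next theorem shows that exponentially many samples are also sufficient.

**Theorem 3** (Upper bound). *Let $0<\tau\le1/10$ and $\Lambda=10^5$. On the matrices that satisfy (A2) and have eigenvalues in $[1/10,10]$, let*
$$\operatorname{pen}(\Theta)=\frac{n\tau^2}{2\Lambda}\big(1-\Lambda^{-|G(\Theta)|}\big),$$
*and let the penalty be infinite elsewhere. For every $\Theta^0\in\mathcal U(p,d)$, the graph of the MAP estimator is $\tau$-correct with probability at least $1-2p^2\exp(-n\tau^2C^{-pd})$.*

**Corollary 1** (Sample complexity of the best prior). *Let $d=\lceil\log^6p\rceil$ and $\tau=p^{-2}$. Let $n^*$ be the least sample size at which some score-based selector is $\tau$-correct with probability at least $3/4$ throughout $\mathcal U(p,d)$. For large $p$,*
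$$\exp(p/d)\le n^*\le\exp(Cpd).$$
*Hence $\log n^*=p^{1+o(1)}$, whereas thresholding needs only $O(p^4\log p)$ samples.*

In Theorem 2, the degree grows slowly and $\tau$ tends to zero slowly. A different argument applies when both are constant.

**Theorem 4** (Bounded degree). *For every $\varepsilon>0$ there are positive constants $d$, $c_\varepsilon$ and $C_\varepsilon$ with the following property. Suppose that $n\ge C_\varepsilon$, $p\ge C_\varepsilon\log n$ and $n^{-1/2}\le\tau\le c_\varepsilon$. For any $J$ score-based selectors, there is a $\Theta^0\in\mathcal U(p,d)$ of bandwidth at most $d$ such that*
$$\mathbb P\big(\text{at least one selector is }\tau\text{-correct}\big)\le J\exp\Big(-\frac{c_\varepsilon\,p}{(n\tau^2)^{1+\varepsilon}}\Big).$$

Thus, once $p/n^{1+\varepsilon}\to\infty$, no MAP estimator is both entrywise consistent and free of false edges uniformly over banded, well-conditioned matrices.

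The same obstruction occurs in the linear model $y\sim N(\mathbf X\beta,I_n)$. Call a selected set of covariates score-based if it maximizes $\psi_T(\mathbf X_T^Ty)$ over subsets $T$. As in Theorem 1, this includes the global minimizers of all penalized least squares criteria, most probable models and posterior draws.

**Theorem 5** (Linear regression). *Suppose that $d\ge C$ and $d\log n\le p\le n$. There is a design $\mathbf X$, with the eigenvalues of $\mathbf X^T\mathbf X/n$ in $[1/4,4]$, that has the following property. For any $J$ score-based selectors, there is a $\beta$ with at most $d\log n$ nonzero entries such that the probability that at least one selected set $\hat T$ satisfies*
$$\{i:|\beta_i|\ge1\}\subseteq\hat T\subseteq\{i:\beta_i\ne0\}$$
*is at most $CJ(\log n)\exp(-cd^{1/5})$.*

### 3.3 Comparison with Existing Results

Theorem 2 of Gan et al. (2019) bounds the entrywise error of their MAP estimator by a multiple of $M_{\Gamma^0}\sqrt{\log p/n}$, without a minimal signal condition. Here $M_{\Gamma^0}$ is the maximum absolute row sum of the inverse of the Hessian restricted to the true support. Their proof identifies the estimator with a matrix that vanishes off the true graph, and their bounds in other norms use that property.

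Take $p=n$ and $d=\lceil\log^6n\rceil$ in our Theorem 2. The nontrivial block has polylogarithmic size, so $M_{\Gamma^0}$ and the absolute row sums of $\Sigma^0$ are polylogarithmic too. Their error bound is then $n^{-1/2+o(1)}$, far below $\tau$. The error bound and the support property therefore cannot both hold over the class for any common choice of hyperparameters, or for any other prior. This does not contradict the error bound taken alone, or selection under a minimal signal condition.

Positive Bayesian results for correlated regression limit either the weak signals or the conclusion. Yang et al. (2016) require the combined effect of the weak signals to be small. Without a minimal signal condition, Castillo et al. (2015) exclude strict supersets of the true model. This leaves room for a model that drops weak variables and adds null ones. Theorem 5 shows that no prior can exclude such models in general while retaining the strong variables.

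The earlier negative results known to us are of two kinds. Some concern particular methods: the graphical Lasso (Meinshausen, 2008), the Lasso and subset selection in Hamming loss (Ji and Jin, 2012), or local minima under separable penalties (Zhang et al., 2017). Others, such as Leeb and Pötscher (2008), apply to all sparse estimators, including thresholding. Our bounds separate the entire class of score-based procedures from thresholding.

Our proofs borrow two tools from combinatorics. Lemma 3 adapts the encoding proof of Razborov (1995) for the switching lemma of Håstad (1986). Its use of sensitivity follows Boppana (1997), and its conclusion is close in spirit to the Fourier fishing lower bound of Aaronson (2010). The dimension count in Theorem 4 adapts the rank bound for Sperner capacity (Calderbank et al., 1993; Blokhuis, 1993).

## 4 Construction of the Hard Models

In our models, an entry of the precision matrix can be cancelled exactly by the combined effect of weaker entries. A score can check for this cancellation only if its graph contains the weaker edges. Those edges may in turn be cancelled by still weaker ones, and so on down to the noise level. Thresholding escapes because it can use an entry of $S$ without reporting the corresponding edge.

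### 4.1 The Chain

Fix integers $b,k\ge1$ and a $b\times b$ matrix $W$ with $\|W\|_2\le\sqrt2$. The parameter is $u=(u_1,\dots,u_{k+1})$, where $u_j\in\mathbb R^b$ and $\|u_j\|\le1/5$. Define $v_j$ by
$$\frac{v_j}{1-\|v_j\|^2}=u_j,\qquad\|v_j\|<1.$$
Then $\|v_j\|\le\|u_j\|$.

For $1\le j\le k+1$, let $Q_j,\xi_j\in\mathbb R^b$ and $\eta_j\in\mathbb R$ be jointly Gaussian with standard normal coordinates. All coordinates are uncorrelated, except that $\operatorname{Cov}(\xi_j,\eta_j)=v_j$. With $Q_0=0$ and $Z_0=0$, set
$$P_j=W^TQ_{j-1}+\xi_j,\qquad X_j^\pm=\frac{P_j\pm Q_j}{\sqrt2},\qquad Z_j=\frac{Z_{j-1}}2+\eta_j.\tag{3}$$
The observed variables at *level* $j$ are $(X_j^+,X_j^-,Z_j)$. There are $q=(k+1)(2b+1)$ of them in total. Let $\Sigma(u)$ and $\Theta(u)$ be their covariance and precision matrices.

### 4.2 Sites and Probes

A *site* is a pair $(j,i)$ with $j\le k+1$ and $i\le b$. Its *probes* are the potential edges $\{X^\pm_{j,i},Z_l\}$ with $l\ge j$. A graph *probes* a site if it contains one of these edges. The next lemma shows that these are the only entries of the covariance matrix that depend on $u$.

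**Lemma 1.**

*(i) We have $\Theta(u)\in\mathcal U(q,7b)$, and only equal or adjacent levels are joined by edges.*

*(ii) For $l\ge j$, $\operatorname{Cov}(X^\pm_{j,i},Z_l)=2^{j-l}v_{j,i}/\sqrt2$. No other entry of $\Sigma(u)$ depends on $u$.*

*(iii) For $j\le k$, the precision entries at the probes are*
$$\Theta[X_j^\pm,Z_j]=-\frac{u_j\pm\frac12Wu_{j+1}}{\sqrt2},\qquad\Theta[X_j^\pm,Z_{j+1}]=\pm\frac{Wu_{j+1}}{\sqrt2},\qquad\Theta[X_j^\pm,Z_l]=0\quad(l\ge j+2).$$

*(iv) For any two parameters, $\|\Sigma(u)-\Sigma(u')\|_*\le8\sum_j\|v_j-v_j'\|$.*

We will take $u_j$ to decrease geometrically in $j$. A $\tau$-correct graph must probe every site at level 1, while the last level is too weak to be seen. So at some level the graph probes many sites but learns about few sites at the next level. We show that one of its probes is then a false edge with high probability.

### 4.3 Remarks

**Scope.** The theorems concern procedures whose reported graph maximizes a score. They do not cover thresholded estimators, the latent indicators of a continuous spike-and-slab prior, the median probability graph, or local optima. In particular, they do not cover the final thresholding step of Gan et al. (2019).

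**Sharpness.** The bounds on $\log n^*$ in Corollary 1 differ by a polylogarithmic factor. For fixed degree we prove only the polynomial bound of Theorem 4. We have not optimized the constants.

## 5 Conclusion

Selection theorems for Bayesian and penalized likelihood methods usually assume a minimal signal strength or a form of incoherence. Our results show that some such assumption is unavoidable, however the prior is chosen, unless the sample size is exponentially large. When weak edges may be present and false edges must be avoided, the graph should be chosen by a separate testing or thresholding step. It remains open whether the exponential bound holds at fixed degree, and whether some prior makes the median probability graph succeed.

---

## SUPPLEMENTARY MATERIAL

## Appendix A: Proofs of the Main Theorems

We first state two further lemmas. All three lemmas are proved in Appendix B.

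Let $u^\circ$ denote $u$ with $u_{k+1}$ replaced by zero. If $S$ is the sample covariance matrix of $n$ draws from $N(0,\Sigma(u))$, let $g_u$ be the density of the noise
$$E=S-\Sigma(u^\circ).$$

**Lemma 2.** *Suppose that $n\ge Cq$. There is a set $\mathcal E$, not depending on $u$, with the following property. Whenever $\|u_{k+1}\|\le n^{-1/2}$, we have $\int_{\mathcal E}g_u\ge1-2e^{-q}$, and on $\mathcal E$,*
$$\Big|\log\frac{g_u}{g_0}\Big|\le C\Big(q\sum_j\|u_j\|+\sqrt{nq}\,\|u_{k+1}\|\Big).$$

Next let $D$ be a power of 4 and let $b=D^2$. Let $\chi$ be a nontrivial additive character of the field $\mathbb F_D$, so that $\chi$ takes the values $\pm1$. Define a $b\times b$ matrix, with rows and columns indexed by $\mathbb F_D^2$, by
$$H[(\alpha,\beta),(x,y)]=\chi(\alpha x^2)\,\mathbf 1\{y=\alpha x+\beta\}.$$
Each row has $D$ nonzero entries, and the supports of two distinct rows share at most one column.

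We also have $\|H\|_2\le\sqrt{2D}$. To see this, note that for each $t\in\mathbb F_D$, the matrix $H$ maps $f(x)\chi(ty)$ to
$$\chi(t\beta)\sum_x\chi\big(\alpha(x^2+tx)\big)f(x).$$
Different values of $t$ give orthogonal subspaces with orthogonal images. The bound follows from Parseval's identity in $\alpha$, because $x\mapsto x^2+tx$ is at most two-to-one.

Put $a=\lceil D^{9/10}\rceil$. A *rule* consists of the following data:

- a subcube of $\{\pm1\}^b$ obtained by fixing at most $a$ coordinates;
- a set $A$ of $a$ rows of $H$;
- an even integer $t_i$ with $|t_i|\le4\sqrt D$, called the target, for each $i\in A$.

A row $i\in A$ is *hit* at $x$ if $(Hx)_i=t_i$.

**Lemma 3.** *Take any finite ordered list of rules whose subcubes cover $\{\pm1\}^b$. Let $r(x)$ be the first rule whose subcube contains $x$, and let $\nu(x)$ be the number of its rows that are hit at $x$. If $x$ is uniform and $D\ge C$, then*
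$$\mathbb P(\nu(x)=0)\le C\exp(-cD^{2/5}).$$

### Proof of Theorem 2

We define a random parameter, reduce to noise that is independent of it, and then apply Lemma 3 at each level.

*Step 1: the random parameter.* Let $b=D^2$ be the largest power of 16 with $7b\le d$. Let $k=\lceil\log_4n\rceil$ and $W=H/\sqrt D$. Then $q\le d\log n\le p$. For independent uniform $\sigma_1,\dots,\sigma_{k+1}\in\{\pm1\}^b$, set
$$u_j=\frac{2^{1-j}}{q\sqrt b}\,\sigma_j,\qquad\Theta^0=\operatorname{diag}(\Theta(u),I_{p-q}).$$
By Lemma 1, $\Theta^0\in\mathcal U(p,d)$ and the following statements hold.

(a) Every site at level 1 has a probe whose precision entry has magnitude at least $1/(q\sqrt{2b})\ge\tau$.

(b) Let $j\le k$. The probe $\{X^\pm_{j,i},Z_j\}$ has precision entry zero if $(H\sigma_{j+1})_i=\mp4\sqrt D\,\sigma_{j,i}$. Every other probe of that site has precision entry zero if $(H\sigma_{j+1})_i=0$.

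(c) An entry of $\Sigma(u^\circ)$ depends on $\sigma$ only if it is a probe of a site $(j,i)$ with $j\le k$, and then only through $\sigma_{j,i}$. This holds because $\|u_j\|$ is nonrandom, so $v_j$ is a fixed multiple of $\sigma_j$.

It suffices to prove (2) on average over $\sigma$.

*Step 2: fixing the noise.* For each selector, let $G^*$ be its best-scoring graph among the graphs on the first $q$ variables. If the selector is $\tau$-correct, it has no other edges, so it equals $G^*$.

The graph $G^*$ depends on the leading $q\times q$ block of $S$, on the remaining diagonal entries, and on the auxiliary randomness. The last two are independent of $\sigma$ and of the leading block, and we condition on them.

Write the leading block as $\Sigma(u^\circ)+E$. Since $\sum_j\|u_j\|\le2/q$ and $\|u_{k+1}\|\le1/(q\sqrt n)$, Lemma 2 gives $g_u\le Cg_0$ on $\mathcal E$. The average of the left side of (2) is therefore at most
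$$2e^{-q}+C\sum_{\text{selectors}}\ \sup_{E\in\mathcal E}\ \mathbb P_\sigma\big(G^*\text{ is }\tau\text{-correct}\big),\tag{4}$$
where in the last probability $E$ is fixed and only $\sigma$ is random.

*Step 3: locating a false edge.* Fix a selector and $E$. For $j\le k$, let $A_j(G)$ be the set of sites at level $j$ that $G$ probes, and put $A_{k+1}(G)=\emptyset$. By (c), the score of $G$ depends on $\sigma$ only through the signs at the sites in these sets. For $1\le j\le k$, let
$$\mathcal G_j=\{G:\ |A_j(G)|\ge a>|A_{j+1}(G)|\}.$$
By (a), a $\tau$-correct graph has $|A_1|=b\ge a$, so it belongs to some $\mathcal G_j$. Hence, if $G^*$ is $\tau$-correct, then for some $j$ the best-scoring graph in $\mathcal G_j$ has no false edge.

Fix $j$, condition on $\sigma_l$ for all $l\ne j+1$, and write $x=\sigma_{j+1}$. Form one rule for each $G\in\mathcal G_j$ and each assignment of signs to $A_{j+1}(G)$. The assignment defines the subcube, and the score of $G$ is constant on it. Take $a$ sites of $A_j(G)$ as the rows. At each of these sites choose one probe contained in $G$, and take the corresponding target from (b).

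Order the rules by decreasing score, breaking ties by the fixed ordering of graphs. Then $r(x)$ belongs to the best-scoring graph in $\mathcal G_j$. If $\nu(x)>0$, this graph has a false edge. Lemma 3 and a union bound over $j$ give
$$\mathbb P_\sigma\big(G^*\text{ is }\tau\text{-correct}\big)\le Ck\exp(-cb^{1/5}).$$
Substituting into (4) and using $q\ge b\ge d/112$ proves (2). ∎

### Proof of Theorem 3

Let $\mathcal V$ be the compact set on which the penalty is finite. The MAP estimator minimizes $F-\rho$ over $\mathcal V$, where
$$F(\Theta)=\operatorname{tr}(S\Theta)-\log\det\Theta,\qquad\rho(\Theta)=\tau^2\Lambda^{-1-|G(\Theta)|}.$$
A minimizer exists by lower semicontinuity. Put $\gamma=\tau^2\Lambda^{-1-pd}$, so that $\rho\ge\gamma$ on $\mathcal V$. By Bernstein's inequality, the event
$$\|S-\Sigma^0\|_\infty^2\le\frac{\gamma}{200pd}$$
has at least the stated probability. We work on this event.

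We expand $F$ as in Rothman et al. (2008). For $\Theta\in\mathcal V$, the matrix $\Delta=\Theta-\Theta^0$ has at most $2pd$ nonzero entries. Therefore
$$\big|\operatorname{tr}\big((S-\Sigma^0)\Delta\big)\big|\le\frac{\sqrt\gamma}{10}\|\Delta\|_F\le\frac{\|\Delta\|_F^2}{400}+\gamma.$$
On the segment from $\Theta^0$ to $\Theta$, the Hessian of $-\log\det$ has eigenvalues in $[1/100,100]$. Hence
$$\frac{\|\Delta\|_F^2}{400}-\gamma\le F(\Theta)-F(\Theta^0)\le51\|\Delta\|_F^2+\gamma.\tag{5}$$

Write $\tilde\rho=\rho(\tilde\Theta)$. Comparison with $\Theta^0$ gives $F(\tilde\Theta)-F(\Theta^0)\le\tilde\rho$. By (5),
$$\|\tilde\Theta-\Theta^0\|_F^2\le800\tilde\rho<\tau^2,$$
so no edge of $G_\tau(\Theta^0)$ is missed.

Suppose that $\tilde\Theta$ has a false edge. Obtain $\Theta'$ from $\Theta^0$ by setting to zero the entries at which $\tilde\Theta$ vanishes. Then $\|\Theta'-\Theta^0\|_F\le\|\tilde\Theta-\Theta^0\|_F<1/10$, so $\Theta'\in\mathcal V$. Its graph is a proper subset of $G(\tilde\Theta)$, so $\rho(\Theta')\ge\Lambda\tilde\rho$. But (5) gives
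$$F(\Theta')-F(\tilde\Theta)\le(51\cdot800+2)\tilde\rho<(\Lambda-1)\tilde\rho.$$
This contradicts the optimality of $\tilde\Theta$. ∎

### Proof of Corollary 1

The upper bound follows from Theorem 3, and the statement about thresholding follows from (1).

Let $n\le\exp(p/d)$. If $n\ge Cd\log n$, then Theorem 2 applies. Its threshold is at least $p^{-2}$, and its bound is at most $Cp\exp(-c\log^{6/5}p)$, which tends to zero.

If $n<Cd\log n$, then $n\tau^2\to0$. The total variation distance between the samples from the identity matrix and from the identity matrix with one added edge of size $\tau$ then tends to zero. No procedure is $\tau$-correct with probability $3/4$ at both. ∎

### Proof of Theorem 4

*Step 1: one block.* Choose a power of two $b\ge16$ with $12b\le(b/4)^{1+\varepsilon}$, and put $d=7b$. Let $W$ be an orthogonal matrix with entries $\pm b^{-1/2}$. Let $\delta\in(0,1)$ be a small constant depending on $b$, and assume $\tau\le\delta$. Let $k$ be the least integer with $(b/4)^k\ge n\tau^2/\delta^2$. Then $k\ge1$. For $C_\varepsilon$ large enough, $q\le p$ and Lemma 2 applies.

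Let $\mathcal T$ be the set of parameters with
$$u_1=\sqrt2\,\tau\mathbf 1,\qquad u_{j+1}\in\{0\}\cup\{\pm2u_{j,i}W^Te_i:i\le b\}\quad(1\le j\le k).$$
Its size is $N\le(3b)^k$. All entries of a given $u_j$ have the same magnitude, so $\|u_{j+1}\|\le2\|u_j\|/\sqrt b$. It follows that
$$\sum_j\|u_j\|\le2\sqrt{2b}\,\delta,\qquad\sqrt n\,\|u_{k+1}\|\le\sqrt{2b}\,\delta.$$
Since $q\le6bk$, Lemma 2 gives $g_u\ge2^{-k}g_0$ on $\mathcal E$ when $\delta$ is small. Let $g$ be the density $g_0$ conditioned on $\mathcal E$. Then
$$g_u\ge2^{-k-1}g\qquad\text{for all }u\in\mathcal T.\tag{6}$$

The family has the following property.

> (∗) If $G$ is $\tau$-correct for $\Theta(u)$, then there is a $u'\in\mathcal T$ with $\Sigma(u'^\circ)_G=\Sigma(u^\circ)_G$ at which $G$ has a false edge.

To prove it, note that $G$ probes level 1. Let $j$ be the largest level in $\{1,\dots,k\}$ that it probes, and choose one of its probes there, at site $(j,i)$. Keep $u_1,\dots,u_j$. If the probe is $\{X_{j,i}^\pm,Z_j\}$, set $u'_{j+1}=\mp2u_{j,i}W^Te_i$. Otherwise set $u'_{j+1}=0$. Set all later levels to zero. Parts (ii) and (iii) of Lemma 1 give (∗).

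*Step 2: many blocks.* Let $\Theta^0$ consist of $M=\lfloor p/q\rfloor$ diagonal blocks $\Theta(u^{(i)})$, padded with the identity, where the $u^{(i)}$ are independent and uniform on $\mathcal T$. For a given selector, let $G^*$ be the best-scoring graph among those whose edges lie within the blocks. As before, it suffices to bound the probability that $G^*$ is $\tau$-correct.

By (6), the noise can be generated as follows. Each block is *active* with probability $2^{-k-1}$, independently of the parameters and of the other blocks. Active blocks draw their noise from $g$. The others draw it from the normalized remainder of $g_{u^{(i)}}$.

Condition on everything except the parameters of the active blocks. If there are $m$ active blocks, their parameter $\mathbf u$ is uniform on $\mathcal T^m$. Let $\mathcal S\subseteq\mathcal T^m$ be the set on which $G^*(\mathbf u)$ is $\tau$-correct.

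*Step 3: a dimension count.* For $\mathbf u\in\mathcal S$, apply (∗) to the restriction of $G^*(\mathbf u)$ to each active block, obtaining $u'^{(i)}\ne u^{(i)}$. Define a function on $\mathcal T^m$ by
$$f_{\mathbf u}(\mathbf w)=\prod_{i=1}^m\Big(\mathbf 1\{w^{(i)}=u^{(i)}\}-\mathbf 1\{w^{(i)}=u'^{(i)}\}\Big).$$

Suppose that $\mathbf w\in\mathcal S\setminus\{\mathbf u\}$ and $f_{\mathbf u}(\mathbf w)\ne0$. The graph $G^*(\mathbf u)$ has the same score at $\mathbf w$ as at $\mathbf u$. It has a false edge at $\mathbf w$, so it is not the winner there. The winning pair of score and graph at $\mathbf w$ therefore strictly outranks the winning pair at $\mathbf u$.

Order $\mathcal S$ by these winning pairs. The matrix $[f_{\mathbf u}(\mathbf w)]_{\mathbf u,\mathbf w\in\mathcal S}$ is then triangular with unit diagonal, so the $f_{\mathbf u}$ are linearly independent. They lie in the $m$-th tensor power of the space of zero-sum functions on $\mathcal T$. Hence $|\mathcal S|\le(N-1)^m$.

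Averaging over $m$, the probability that $G^*$ is $\tau$-correct is at most
$$\mathbb E\Big(1-\frac1N\Big)^m=\Big(1-\frac{2^{-k-1}}N\Big)^M\le\exp\Big(-\frac p{(12b)^{k+1}}\Big).$$
Here we used $M\ge p/(2q)$ and $q\le3b\,2^k$. Finally,
$$(12b)^k\le(b/4)^{k(1+\varepsilon)}\le\Big(\frac{bn\tau^2}{4\delta^2}\Big)^{1+\varepsilon}.$$
A union bound over the $J$ selectors proves the claim on average over $\Theta^0$, and hence for some $\Theta^0$. ∎

### Proof of Theorem 5

Take $b$, $W$ and the random signs as in the proof of Theorem 2, now with $k=\lceil\log_4(2nb)\rceil$ and $u_j=2^{3/2-j}\sigma_j$. Let $\Gamma$ be the covariance matrix of the variables $X_j^\pm$ in (3), padded with the identity. It does not depend on $u$. There are $2b(k+1)\le d\log n$ such variables, and the proof of Lemma 1 shows that the eigenvalues of $\Gamma$ lie in $[1/4,4]$. Choose $\mathbf X$ with $\mathbf X^T\mathbf X/n=\Gamma$.

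Let $\beta(u)$ be the coefficient vector of the linear form $\sum_ju_j^T\xi_j$ in these variables. With $u_{k+2}=0$, (3) gives
$$\beta(u)[X_j^\pm]=\frac{u_j\mp Wu_{j+1}}{\sqrt2},\qquad(\Gamma\beta(u))[X_j^\pm]=\frac{u_j}{\sqrt2}.$$
Regard the covariates $X^\pm_{j,i}$ as the probes of site $(j,i)$. Statements (a)–(c) in the proof of Theorem 2 then hold with $\tau=1$, with targets $\pm2\sqrt D$, and with $\Gamma\beta(u^\circ)$ in place of $\Sigma(u^\circ)$.

Write $\mathbf X^Ty/n=\Gamma\beta(u^\circ)+E$. If $E$ were $N(0,\Gamma/n)$ and independent of $\sigma$, Step 3 of that proof would bound the average probability of success by $CJk\exp(-cb^{1/5})$. The likelihood ratio of the actual law of $(\sigma,E)$ to this law has second moment $\exp(n\|u_{k+1}\|^2)\le e$. The Cauchy–Schwarz inequality gives the result after adjusting the constants. ∎

## Appendix B: Other Proofs

### Proof of Lemma 1

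Let $T$ be the linear map from $(Q_j,\xi_j,\eta_j)_j$ to the observed variables. The map $(Q_{j-1},\xi_j)\mapsto(Q_{j-1},P_j)$ has squared singular values in $[2-\sqrt3,2+\sqrt3]$, since $\|W\|_2\le\sqrt2$. The map $\eta\mapsto Z$ has squared singular values in $[4/9,4]$. The passage from $(P_j,Q_j)$ to $X_j^\pm$ is orthogonal. So the squared singular values of $T$ lie in $[1/4,4]$.

The covariance matrix of $(\xi_j,\eta_j)$ has eigenvalues in $[4/5,6/5]$, which gives (A1). Replacing $v_j$ by $v_j'$ changes this matrix by $2\|v_j-v_j'\|$ in nuclear norm, which gives (iv).

The separate laws of the $X$ variables and of the $Z$ variables do not depend on $u$. Together with $Z_l=\sum_{j\le l}2^{j-l}\eta_j$, this gives (ii).

The vector $(Q_j,\xi_j,\eta_j)$ is a linear function of levels $j-1$ and $j$, and these vectors are independent over $j$. So only equal or adjacent levels are joined, and each row has at most $3(2b+1)$ nonzero entries. This is at most $7b$ for $b\ge3$, which covers every use of the lemma. This gives (i).

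Finally, the off-diagonal block of the precision matrix of $(\xi_j,\eta_j)$ is $-u_j$. The $(X,Z)$ block of $\Theta(u)$ therefore represents the bilinear form
$$-\sum_ju_j^T\big(P_j-W^TQ_{j-1}\big)\big(Z_j-\tfrac12Z_{j-1}\big).$$
Substituting $P_j=(X_j^++X_j^-)/\sqrt2$ and $Q_j=(X_j^+-X_j^-)/\sqrt2$ gives (iii). ∎

### Proof of Lemma 2

Put $O=\Sigma(u^\circ)-\Sigma(u)$. By Lemma 1, $\|O\|_*\le8\|u_{k+1}\|\le8/\sqrt n$. With probability at least $1-2e^{-q}$, we have $\|S-\Sigma(u)\|_2\le C\sqrt{q/n}$ (Vershynin, 2018, Theorem 4.6.1). So the set
$$\mathcal E=\{E:\|E\|_2\le C_0\sqrt{q/n}\}$$
has the required probability for an absolute constant $C_0$.

Under covariance $\Sigma$, the Wishart log-density of the sample covariance matrix at $\Sigma+R$ is
$$h(\Sigma,R)=\text{const}+\frac{n-q-1}2\log\det(\Sigma+R)-\frac n2\log\det\Sigma-\frac n2\operatorname{tr}(\Sigma^{-1}R).$$
Thus $\log g_u(E)=h(\Sigma(u),E+O)$ and $\log g_0(E)=h(\Sigma(0),E)$. With $\Theta=\Sigma^{-1}$ and $K=(\Sigma+R)^{-1}$, the gradients are
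$$\nabla_\Sigma h=\frac n2\Theta RKR\Theta-\frac{q+1}2K,\qquad\nabla_Rh=-\frac n2\Theta RK-\frac{q+1}2K.$$

On the segment joining the two arguments, $\Sigma\succeq I/5$ and $\|R\|_2\le(C_0+8)\sqrt{q/n}\le1/10$. The two gradients therefore have spectral norms at most $Cq$ and $C\sqrt{nq}$. Integrating along the segment gives
$$\Big|\log\frac{g_u(E)}{g_0(E)}\Big|\le Cq\,\|\Sigma(u)-\Sigma(0)\|_*+C\sqrt{nq}\,\|O\|_*.$$
Lemma 1(iv) completes the proof. ∎

### Proof of Lemma 3

Call a coordinate *sensitive* at $x$ if flipping it changes $r(x)$. Let $s(x)$ be the number of sensitive coordinates. We show that $s$ is rarely much larger than $a$, whereas avoiding all hits would force it to be of order $a\sqrt D$.

*Step 1: few coordinates are sensitive.* We claim that
$$\mathbb E\binom{s(x)}m\le(4a)^m\qquad\text{for all }m\ge0.\tag{7}$$

Take a point $x$ and a set $T$ of $m$ coordinates that are sensitive at $x$. Put $U_1=T$. While $U_h$ is nonempty, define the following objects:

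- $K_h$ is the subcube of points that agree with $x$ outside $U_h$;
- $r_h$ is the first rule whose subcube meets $K_h$;
- $T_h$ is the set of coordinates in $U_h$ that $r_h$ fixes, and $U_{h+1}=U_h\setminus T_h$.

The set $T_h$ is nonempty. Otherwise $r$ would equal $r_h$ throughout $K_h$, although the coordinates in $U_h$ are sensitive. So the sets $T_h$ partition $T$.

Obtain $y$ from $x$ by giving the coordinates in each $T_h$ the values required by $r_h$. If $T_1,\dots,T_{h-1}$ are restored in $y$ to their values in $x$, the resulting point lies in $K_h$ and in the subcube of $r_h$. Its first rule is therefore $r_h$.

It follows that $(x,T)$ can be recovered from $y$, one set $T_h$ at a time, given three pieces of information for each element of $T$:

- its position among the at most $a$ coordinates fixed by the current rule;
- its value in $x$;
- whether it is the last element of its set $T_h$.

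There are thus at most $2^b(4a)^m$ pairs $(x,T)$, which proves (7).

Summing (7) with weights $(8a)^{-m}$ gives $\mathbb E(1+1/(8a))^{s}\le2$. Hence
$$\mathbb P(s>t)\le2e^{-t/(16a)}.\tag{8}$$

*Step 2: shared columns contribute little.* Let $A$ be any set of $a$ rows. For $i\in A$, let $B_i$ be the set of columns in which row $i$ is nonzero and all other rows of $A$ vanish. These sets are disjoint, and $|B_i|\ge D-a\ge D/2$. Put
$$z_i=\sum_{l\notin B_i}H_{il}x_l.$$

Let $m_l$ be the number of rows of $A$ that are nonzero in column $l$. Two rows share at most one column, so
$$\sum_{l:\,m_l\ge2}m_l^2\le2\sum_lm_l(m_l-1)\le2a^2.$$
For fixed signs $\epsilon_i$, Hoeffding's inequality gives $\mathbb P(\sum_i\epsilon_iz_i>a\sqrt D/2)\le e^{-D/16}$. There are at most $(2b)^a\le e^{D/32}$ choices of $A$ and the signs when $D$ is large. So, except with probability $e^{-D/32}$, every $A$ has at least $a/2$ rows with $|z_i|\le\sqrt D$.

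*Step 3: an isoperimetric inequality for one row.* Fix a rule, a row $i\in A$, and values of the coordinates outside $B_i$ for which $|z_i|\le\sqrt D$. In this step, probabilities refer to the $m=|B_i|$ coordinates in $B_i$.

Let $L$ be the number of $l\in B_i$ with $H_{il}x_l=1$, and put $\phi_l=\mathbb P(L=l)$. Row $i$ is hit exactly when
$$L=h:=\frac{m+t_i-z_i}2.$$
This is an integer, because $D$ and $t_i$ are even and $z_i\equiv D-m\pmod 2$. Since $|h-m/2|\le\frac52\sqrt D$, we have $m/4\le h\le3m/4$. Stirling's formula gives $\phi_h\ge c_1/\sqrt D$ for an absolute constant $c_1\in(0,1]$.

Let $F$ be the set on which $r(x)$ is the fixed rule. Let $s_i(x)$ be the number of sensitive coordinates in $B_i$, and put $f_l=\mathbb P(F\mid L=l)$. Take a uniform point with $L=l$ and flip a random one of the $l$ coordinates counted by $L$. The result is a uniform point with $L=l-1$. Hence, for $l>h$,
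$$f_l-f_{l-1}\le\frac1l\,\mathbb E[\mathbf 1_Fs_i\mid L=l]\le\frac8D\,\mathbb E[\mathbf 1_Fs_i\mid L=l].$$

The binomial distribution is log-concave, so $\mathbb P(L\ge l)/\phi_l$ decreases in $l$. For $l>h$ it is therefore at most $1/\phi_h$. Consequently
$$\sum_{l>h}\phi_l(f_l-f_h)=\sum_{l>h}\mathbb P(L\ge l)(f_l-f_{l-1})\le\frac8{D\phi_h}\,\mathbb E\big[s_i\mathbf 1\{F,\,L>h\}\big].$$
The symmetric bound holds for $l<h$. Adding the two and multiplying by $\phi_h$ gives
$$\frac{c_1}{\sqrt D}\,\mathbb P(F,\ L\ne h)\le\mathbb P(F,\ L=h)+\frac8D\,\mathbb E\big[s_i\mathbf 1\{F,\,L\ne h\}\big].\tag{9}$$

*Step 4: a recursion for the number of hits.* Let $\pi_w=\mathbb P(\nu=w)$, and fix $w\le a/4$. Neither $z_i$ nor the hits of the other rows of $A$ depend on the coordinates in $B_i$. Multiply (9) by the indicator that $|z_i|\le\sqrt D$ and exactly $w$ other rows are hit. Then average over the coordinates outside $B_i$, and sum over $i\in A$ and over all rules.

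On the left, Step 2 shows that every non-exceptional point with $\nu=w$ is counted at least $a/2-w\ge a/4$ times. In the first term on the right, a point with $\nu=w+1$ is counted at most $w+1$ times. In the second term, $\sum_is_i\le s$ because the $B_i$ are disjoint. Therefore
$$\frac{c_1a}{4\sqrt D}\big(\pi_w-e^{-D/32}\big)\le(w+1)\pi_{w+1}+\frac8D\,\mathbb E\big[s\,\mathbf 1\{\nu=w\}\big].$$

By (8) and $s\le b=D^2$,
$$\mathbb E\big[s\,\mathbf 1\{\nu=w\}\big]\le\frac{c_1a\sqrt D}{64}\,\pi_w+2D^2e^{-c_1\sqrt D/1024}.$$
Combining the last two inequalities gives
$$\pi_w\le\frac{8(w+1)\sqrt D}{c_1a}\,\pi_{w+1}+Ce^{-c\sqrt D}.$$
The coefficient of $\pi_{w+1}$ is at most $1/2$ for all $w<w_0:=\lfloor c_1a/(16\sqrt D)\rfloor$. Iterating, we obtain
$$\pi_0\le2^{-w_0}+2Ce^{-c\sqrt D}.$$
Since $w_0\ge cD^{2/5}$ for large $D$, the lemma follows. ∎
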